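# A Simpler Convergence Proof for Ball Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The ball vector machine (BVM) trains a kernel classifier by moving a ball of fixed radius until it nearly covers the data. Its main guarantee, due to Tsang, Kocsor and Kwok, is that the multi-scale algorithm finds a $(1+\epsilon)$-approximation in $O(1/\epsilon)$ iterations when the radius equals that of the minimum enclosing ball (MEB). Their proof locates the MEB's center by means of a cited lemma on its boundary points. In this paper, we give a short, self-contained proof that removes this step: a single quadratic potential contracts at every iteration, yet cannot fall below one sixth of its initial value. Since minimality is never used, the resulting bound of $6/\epsilon$ iterations holds for every feasible radius. This also answers the convergence question left open in the original paper.

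## 1. Introduction

Several kernel methods can be trained by solving a problem in computational geometry. In particular, for a kernel with constant diagonal, the two-class L2 support vector machine (SVM) is a minimum enclosing ball (MEB) problem in a suitable feature space. The core vector machine (Tsang et al., 2005) exploits this, but solves a quadratic program at each iteration.

A cheaper iteration fixes the radius and slides the ball until it touches an uncovered point. This update appears in (Panigrahy, 2004) and in passive-aggressive learning (Crammer et al., 2006). With the optimal radius, Panigrahy obtains a $(1+\epsilon)$-approximation in $O(1/\epsilon)$ iterations by always choosing the furthest point. Tsang et al. (2007), in their ball vector machine (BVM), allow any point that violates the current tolerance, and halve the tolerance in stages. Their main theorem (Proposition 3 there) is that $O(1/\epsilon)$ iterations still suffice. For larger radii, they conjecture a rate between $O(1/\epsilon)$ and $O(1/\epsilon^2)$.

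However, both analyses must first show that a nearly feasible center is close to the optimal one. This rests on a structural lemma: every closed hemisphere of the MEB's boundary contains a data point (see Lemma 2 of Kumar et al., 2003).

In this paper, we prove the theorem with neither the lemma nor the closeness estimate. Our only tool is the standard expansion of the squared norm of a convex combination. Goodwin and Lewis (2026, Theorem 1) and Giliberti et al. (2026, Lemma 4.2) use this expansion to analyze different algorithms, whose step sizes are fixed in advance. The new step here is to apply it to a weighted average of *two* squared distances, one to a feasible center and one to the warm start. A related device, covering the intersection of two balls by a ball centered between them, underlies geometric descent (Bubeck et al., 2015).

Section 2 recalls the algorithms. Section 3 proves the main theorem and then recovers the two auxiliary guarantees of the BVM. Section 4 compares the proof with earlier ones, and Section 5 concludes.

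## 2. Ball Vector Machine

Let $\mathcal S$ be a finite nonempty set in a real inner product space, such as the training patterns in feature space. Write $B(\mathbf c,r)$ for the closed ball with center $\mathbf c$ and radius $r$, and $B(\mathbf c^*,R^*)$ for the MEB of $\mathcal S$.

**Definition 1.** *For $r\ge R^*$, the **enclosing ball** problem $\mathrm{EB}(\mathcal S,r)$ asks for a center $\mathbf c$ with $\mathcal S\subseteq B(\mathbf c,r)$. A $(1+\epsilon)$-approximation is a ball $B(\mathbf c,(1+\epsilon)r)$ containing $\mathcal S$.*

The following procedures are Algorithms 2 and 3 of (Tsang et al., 2007).

> **Algorithm 1** Single-scale algorithm, with start $\mathbf c_0$ and tolerance $\eta$.
>
> For $t=0,1,2,\dots$:
> 1. If $\mathcal S\subseteq B(\mathbf c_t,(1+\eta)r)$, return $\mathbf c_t$.
> 2. Choose any $\mathbf z_t\in\mathcal S$ with $d_t:=\|\mathbf c_t-\mathbf z_t\|>(1+\eta)r$.
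> 3. Set $\mathbf c_{t+1}=\beta_t\mathbf c_t+(1-\beta_t)\mathbf z_t$, where $\beta_t=r/d_t$.

> **Algorithm 2** Multi-scale algorithm, with $\epsilon=2^{-M}$ for an integer $M\ge1$.
>
> 1. Place the center at any point of $\mathcal S$.
> 2. For each stage $m=1,\dots,M$, run Algorithm 1 from the current center with $\eta=2^{-m}$.

An *iteration* is one update of the center. If $r=0$, then $\mathcal S$ is a single point and no update occurs. Otherwise the algorithms commute with scaling, so we take $r=1$ when counting iterations.

## 3. Convergence

### 3.1. The Effect of One Update

Let $\Phi(\mathbf x)$ be $\|\mathbf x\|^2$ plus an affine function of $\mathbf x$. Expanding the square gives

$$
\Phi(\beta\mathbf x+(1-\beta)\mathbf y)=\beta\Phi(\mathbf x)+(1-\beta)\Phi(\mathbf y)-\beta(1-\beta)\|\mathbf x-\mathbf y\|^2. \tag{1}
$$

With $r=1$ we have $\beta_td_t^2=d_t$, so for an update this reads

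$$
\Phi(\mathbf c_{t+1})=\beta_t\Phi(\mathbf c_t)+(1-\beta_t)\big(\Phi(\mathbf z_t)-d_t\big). \tag{2}
$$

### 3.2. Multi-Scale $\mathrm{EB}(\mathcal S,r)$ Approximation

The main theorem of Tsang et al. (2007) is the case $r=R^*$ of the following.

**Proposition 1.** *For every $r\ge R^*$ and every choice of the points $\mathbf z_t$, Algorithm 2 finds a $(1+\epsilon)$-approximation of $\mathrm{EB}(\mathcal S,r)$ in fewer than $6/\epsilon$ iterations.*

*Proof.* Consider the stage with $\eta=2^{-m}$, and put the origin at its starting center $\mathbf c_0$. Then $\mathcal S\subseteq B(\mathbf 0,1+2\eta)$. For $m>1$ this is the previous stage's stopping rule, and for $m=1$ it holds because $\mathcal S\subseteq B(\mathbf c^*,1)$ has diameter at most $2$. Define

$$
\Phi(\mathbf x)=\tfrac16\|\mathbf x\|^2+\tfrac56\|\mathbf x-\mathbf c^*\|^2=\big\|\mathbf x-\tfrac56\mathbf c^*\big\|^2+\tfrac16\Phi(\mathbf 0). \tag{3}
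$$

The first form, with $\eta\le\frac12$, gives

$$
\Phi(\mathbf z_t)\le\tfrac16(1+2\eta)^2+\tfrac56\le1+\eta<d_t .
$$

Hence, by (2), every iteration satisfies

$$
\Phi(\mathbf c_{t+1})<\beta_t\Phi(\mathbf c_t)\le\Phi(\mathbf c_t)/(1+\eta).
$$

As $(1+\eta)^{1/\eta}\ge2$, completing $3/\eta$ iterations would bring $\Phi$ strictly below $\Phi(\mathbf 0)/8$, which the second form in (3) forbids. So stage $m$ stops after fewer than $3\cdot2^m$ iterations. The total is less than $\sum_{m=1}^M3\cdot2^m<6/\epsilon$, and the last stopping rule certifies the approximation. □

The weights in (3) have a simple origin. On $\mathcal S$, the squared distance to the warm start exceeds $1$ by at most $6\eta$. Giving it weight $\frac16$ brings this excess within the current tolerance.

This completes the proof of the main theorem. The next two subsections are not needed for it.

### 3.3. Single-Scale Approximation

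Proposition 1 of (Tsang et al., 2007) bounds the single-scale algorithm by $O(1/\epsilon^2)$ iterations. Equation (2) improves this as well.

**Proposition 2.** *Let $r\ge R^*$ and $0<\epsilon\le1$. Started from a point of $\mathcal S$ with tolerance $\epsilon$, Algorithm 1 stops in fewer than $1+\epsilon^{-1}\log_2(1/\epsilon)$ iterations.*

*Proof.* Take $\Phi(\mathbf x)=\|\mathbf x-\mathbf c^*\|^2+\epsilon$, which is at most $1+\epsilon<d_t$ on $\mathcal S$. After $T\ge1$ iterations, (2) gives

$$
\epsilon\le\Phi(\mathbf c_T)<(1+\epsilon)^{1-T}\le2^{-\epsilon(T-1)}.
$$

Taking logarithms gives the bound. □

### 3.4. Distance to the MEB Center

To relate the BVM to the exact SVM solution, one also wants the returned center to be near $\mathbf c^*$. The following bound is well known (see, e.g., Lemma 2.1 of Giliberti et al., 2026). We include the usual strong convexity proof for completeness.

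**Proposition 3.** *If $\mathcal S\subseteq B(\hat{\mathbf c},\rho)$ and $\delta=\|\hat{\mathbf c}-\mathbf c^*\|$, then $\delta^2\le\rho^2-(R^*)^2$.*

*Proof.* Let $0<\beta<1$. By minimality of $R^*$, some $\mathbf z\in\mathcal S$ is at distance at least $R^*$ from $\beta\hat{\mathbf c}+(1-\beta)\mathbf c^*$. Applying (1) to $\|\mathbf x-\mathbf z\|^2$ gives

$$
(R^*)^2\le\beta\rho^2+(1-\beta)(R^*)^2-\beta(1-\beta)\delta^2.
$$

Thus $(1-\beta)\delta^2\le\rho^2-(R^*)^2$. Now let $\beta\to0$. □

The centers produced from a start in $\mathcal S$ lie in its convex hull, so they have $\delta\le R^*$. Then $s=\sqrt{(R^*)^2+\delta^2}$ is at most $\min(\rho,\sqrt2R^*)$, and

$$
\delta^2=(s+R^*)(s-R^*)\le(1+\sqrt2)R^*(\rho-R^*).
$$

With $\rho=(1+\epsilon)r$, this is the bound in Proposition 2 of (Tsang et al., 2007), whose proof also relies on $\delta\le R^*$.

## 4. Comparison with Earlier Proofs

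### 4.1. The Original Analysis

The only earlier proof of the multi-scale bound that we know is the original one. Before summing over the stages, it needs three ingredients:

1. an obtuse-angle argument, showing that $\|\mathbf c_t-\mathbf c^*\|^2$ drops by at least $\eta^2$ per iteration;
2. the hemisphere lemma, which is quoted, and whose proof needs the optimality conditions of the MEB or a perturbation argument;
3. the cosine law and a square-root estimate, which turn that lemma into $\|\mathbf c_0-\mathbf c^*\|^2=O(\eta)$.

In Section 3.2, the identity (2) replaces the first ingredient, and the other two are dropped. The proof bounds the *ratio* of the initial and final potentials, in which the unknown distance $\|\mathbf c_0-\mathbf c^*\|$ cancels. All that it uses about $\mathbf c^*$ is $\mathcal S\subseteq B(\mathbf c^*,r)$.

This is also why larger radii need no extra work. For them the third ingredient can be false: when $r\ge2R^*$, the center never leaves its starting point, however small $\eta$ becomes.

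### 4.2. Analyses with Prescribed Step Sizes

Goodwin and Lewis (2026) and Giliberti et al. (2026) track the distance to a single center, and obtain their rates from the step-size schedule $2/(t+1)$. The BVM's steps are instead set by the data. For these steps, tracking a single center as in Proposition 2 loses a logarithmic factor. The following example shows that this loss is unavoidable unless the warm start is used.

Let $0<\epsilon<\frac12$, $r=1$ and $d=1+2\epsilon$, and take $\mathbf c_0$ on the unit circle in the plane. While $\|\mathbf c_t\|\ge2\epsilon$, we can choose $\mathbf z_t$ on the circle at distance exactly $d$ from $\mathbf c_t$. For $\Phi(\mathbf x)=\|\mathbf x\|^2+2\epsilon$, equation (2) then gives $\Phi(\mathbf c_t)=d^{1-t}$, so we can continue as long as $d^{-t}\ge2\epsilon$.

Let $\mathcal S$ consist of the chosen points and $\pm\mathbf c_0$. Then $R^*=1$, and Algorithm 1 with tolerance $\epsilon$ has a run of more than

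$$
\frac{\log(1/(2\epsilon))}{\log(1+2\epsilon)}=\Omega\big(\epsilon^{-1}\log(1/\epsilon)\big)
$$

iterations.

## 5. Conclusion

The $O(1/\epsilon)$ convergence of the multi-scale BVM follows from expanding one quadratic and completing its square. Including the warm start in the potential removes the need for any structural fact about minimum enclosing balls. The proof gives the explicit bound $6/\epsilon$ for every feasible radius, so the rate holds even when only an upper bound on $R^*$ is known.
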